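\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{thm}{Theorem}

\begin{document}

\title{\bf Consistency of the MaxT Method by Three Union Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Koning characterized the consistency of the Monte Carlo maxT method through a ``leak'' of signal into the reference distribution.
His proof removes the dependence between a test statistic and its critical value by approximations that need the number of hypotheses to diverge.
We show that three union bounds suffice.
They bound the type II error from both sides in finite samples, and give the characterization as soon as there are two hypotheses.
The same argument covers oracle subgroups, and its sufficiency half allows unequal means and arbitrary dependence between the test statistics.
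\end{abstract}

\noindent{\it Keywords:} consistency, decoupling, group invariance test, maxT method, permutation test.

\section{Introduction}\label{sec:intro}
The maxT method of \citet{westfall1993} tests $p$ hypotheses at once by comparing each test statistic to the largest statistic found in transformed versions of the data.
The transformations come from a group that preserves the law of the noise, such as the permutations or the sign-flips.
In practice one uses only a few of them, either drawn at random \citep{dwass1957, hemerik2018} or forming a subgroup \citep{koninghemerik2024}.

Transforming the data also transforms the signal, so part of the signal ends up in the critical value.
This leak was studied for a single test by \citet{dobriban2022} and \citet{koninghemerik2024}.
Theorem 1 of \citet{koning2024} identifies its effect on the Monte Carlo maxT method: as $p \to \infty$, the method is consistent exactly when one test statistic exceeds the sum of the leak and an \emph{independent} noise maximum, with probability tending to one.\footnote{Numbering and descriptions of proofs refer to the arXiv version of November 2023.}
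We take this to be the main theorem of that paper.
It is the only one that allows general errors, and it motivates the use of small subgroups without a leak.
The other two theorems concern Gaussian data.

The difficulty lies in the word ``independent'', because the method computes the statistic and its critical value from the same data.
Koning's proof, the only earlier one we know of, has four steps.
It first deletes the tested column from the maxima inside a sample quantile.
It then replaces the remaining $p-1$ columns by $p$ fresh ones.
Each of these steps incurs an error that must be shown to vanish as $p \to \infty$.
Third, in analogy with a lemma of \citet{dobriban2022}, it conditions on the errors, writes the result as an expected $M$th power, and passes from $M$ draws to one in the limit.
Finally, it uses invariance to remove the transformation from the noise.

\subsection{Contributions}
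We give a proof without approximations, sample quantiles or auxiliary lemmas.
Its starting point is that the dependent and the independent comparison need not be shown to have nearly the same error probability.
It is enough that one is small whenever the other is, and this follows from two deterministic facts:
\begin{enumerate}
\item[(a)] if $a \leq r$ and $a^* \leq r^*$, then $a \leq r^*$ or $a^* \leq r$;
\item[(b)] the maximum of two or more numbers survives the deletion of the first or the deletion of the second.
\end{enumerate}
Fact (a) gives sufficiency and fact (b) gives necessity, each by one union bound.
A third union bound handles the number of draws.
The outcome is stronger than the original theorem: it is a finite-sample inequality, and $p \to \infty$ is relaxed to $p \geq 2$, which is best possible.

Several ingredients are not ours.
The reduction to a single draw and the use of invariance to separate the leak from the noise are both in \citet{dobriban2022} and \citet{koning2024}.
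See also \citet[Lemma 9]{kim2023} for a general consistency criterion for resampling tests.
Comparing a random pair with an independent copy is a classical device, familiar from the proof of Chebyshev's association inequality, and we claim no priority for the elementary inequality \eqref{eq:swap} that it yields.
Our contribution is to use (a) and (b) in place of the asymptotic decoupling.

\section{The Monte Carlo maxT method}\label{sec:method}
We work in the model of \citet{koning2024}.
The data form the $n \times p$ matrix
\begin{align*}
X = n^{1/2}\iota\mu' + E,
\end{align*}
with $\iota \in \mathbb{R}^n$ of unit length and $\mu \in \mathbb{R}^p$.
Subscripts on matrices denote columns.
Throughout, $\mathcal{G}$ is a compact group of orthogonal $n \times n$ matrices, and $GE$ has the same law as $E$ for each $G \in \mathcal{G}$.
The $j$th hypothesis states that $\mu_j = 0$, and it is false if $\mu_j > 0$.

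Put $\overline{G}^0 = I$, and draw $\overline{G}^1, \dots, \overline{G}^{M-1}$ uniformly from $\mathcal{G}$, independently of each other and of $X$.
The Monte Carlo maxT method rejects the $j$th hypothesis if
\begin{align*}
\frac{1}{M}\,\#\Big\{0 \leq m \leq M-1 : \max_l \iota'\overline{G}^m X_l \geq \iota'X_j\Big\} \leq \alpha.
\end{align*}
The index $m = 0$ is always counted.
So, at level $\alpha = 1/M$, the $j$th hypothesis is \emph{not} rejected exactly when\footnote{The inequality inside the $p$-value is printed the other way around in Section 2 of \citet{koning2024}. We use the standard direction, as does the proof given there.}
\begin{align}\label{eq:rule}
\iota'X_j \leq \max_l \iota'\overline{G}^m X_l \quad \text{for some } 1 \leq m \leq M-1.
\end{align}
We write $\beta$ for the expected fraction of false hypotheses that are not rejected, so that the power is $1 - \beta$.
The method is \emph{consistent} along a sequence of models if $\beta \to 0$.
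Along the sequence $M$ is fixed, while $n$, $p$, $\iota$, $\mu$, $\mathcal{G}$ and the law of $E$ may all change.

\subsection{Consistency and the leak}
The last statement of the following result, restricted to sequences with $p \to \infty$, is Theorem 1 of \citet{koning2024}.
The leak is the term $n^{1/2}\iota'\overline{G}\iota\mu_1$.

\begin{thm}\label{thm:main}
Let $p \geq 2$, $M \geq 2$ and $\alpha = 1/M$.
Let the columns of $E$ be i.i.d., and let $\mu_1 = \dots = \mu_p > 0$.
Define
\begin{align}\label{eq:delta}
\delta = \mathbb{P}\Big[\iota'X_1 \leq n^{1/2}\iota'\overline{G}\iota\mu_1 + \max_l \iota'\widetilde{E}_l\Big],
\end{align}
where $\overline{G}$ is uniform on $\mathcal{G}$, $\widetilde{E}$ has the law of $E$, and $E$, $\widetilde{E}$, $\overline{G}$ are independent.
Then
\begin{align*}
\delta/2 \;\leq\; \beta \;\leq\; (M-1)\sqrt{2\delta}.
\end{align*}
In particular, the Monte Carlo maxT method is consistent if and only if $\delta \to 0$.
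\end{thm}

The proof, in Section \ref{appn:main}, compares both $\beta$ and $\delta$ to the probability $q$ that a single draw prevents the rejection of the first hypothesis.
The condition $M \geq 2$ only excludes the level $\alpha = 1$, at which everything is rejected and the equivalence is false.
Remark \ref{rmk:sharp} discusses this case, and shows that the equivalence can also fail if $p = 1$ or if $M$ is allowed to grow.

\subsection{Oracle subgroups}
Following \citet{koninghemerik2024}, a finite subgroup $\mathcal{S} \subseteq \mathcal{G}$ is called an \emph{oracle} subgroup if $\iota'S\iota = 0$ for every $S \in \mathcal{S} \setminus \{I\}$.
The $\mathcal{S}$-based method uses the $M = |\mathcal{S}|$ elements of $\mathcal{S}$ in place of $\overline{G}^0, \dots, \overline{G}^{M-1}$.
Our proof never uses that the draws are independent of each other, so it also applies to this method.
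It gives the same criterion with the leak deleted.

\begin{cor}\label{cor:oracle}
Let $p$, $E$, $\widetilde{E}$ and $\mu$ be as in Theorem \ref{thm:main}, and let $\mathcal{S}$ be an oracle subgroup with $M \geq 2$ elements.
At level $1/M$, the $\mathcal{S}$-based method satisfies
\begin{align*}
\delta_0/2 \leq \beta \leq (M-1)\sqrt{2\delta_0},
\qquad \text{where } \delta_0 = \mathbb{P}\Big[\iota'X_1 \leq \max_l \iota'\widetilde{E}_l\Big].
\end{align*}
\end{cor}

\section{Unequal means and dependent columns}
Remark 1 of \citet{koning2024} anticipates versions of the theorem for similar means and weakly dependent columns.
Fact (a) does not involve the columns, so sufficiency needs neither restriction.
For independent columns and a diverging number of false hypotheses, necessity extends to arbitrary means as well.

\begin{cor}\label{cor:general}
Let $E$ be any $\mathcal{G}$ invariant error matrix, and let $\mu$ have $k \geq 1$ positive entries.
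Let $\overline{G}$ and $\widetilde{E}$ be as in Theorem \ref{thm:main}, let $J$ be uniform on $\{j : \mu_j > 0\}$ and independent of everything else, and define
\begin{align*}
\overline{\delta} = \mathbb{P}\Big[\iota'X_J \leq \max_l \big(n^{1/2}\iota'\overline{G}\iota\mu_l + \iota'\widetilde{E}_l\big)\Big].
\end{align*}
For $M \geq 2$ and $\alpha = 1/M$, the Monte Carlo method has $\beta \leq (M-1)(2\overline{\delta})^{1/2}$.
If the columns of $E$ are independent, then also $\beta \geq \overline{\delta} - 1/k$.
\end{cor}

\section{Discussion}
The leak criterion turns out not to depend on high dimensionality.
It is always sufficient, and in the i.i.d. model a second column already makes it necessary.
Our bounds are designed for the regime in which the power is close to one.
They are too coarse to compare methods at a power of $1/2$, so they do not address the relative efficiency calculations of \citet{koning2024}.

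\clearpage
\begin{center}
{\Large\bf Appendix}
\end{center}

\section{Proof of Theorem \ref{thm:main}}\label{appn:main}
\begin{proof}
Write
\begin{align*}
A = \iota'X_1, \qquad B_l = \iota'\overline{G}X_l, \qquad R = \max_l B_l, \qquad q = \mathbb{P}[A \leq R],
\end{align*}
and let stars denote an independent copy of $(A, B_1, \dots, B_p, R)$.
We have $R = n^{1/2}\iota'\overline{G}\iota\mu_1 + \max_l \iota'\overline{G}E_l$, and invariance gives $(\overline{G}, \overline{G}E) \overset{d}{=} (\overline{G}, \widetilde{E})$.
So the threshold in \eqref{eq:delta} has the law of $R$.
It is also independent of $A$, and hence $\delta = \mathbb{P}[A \leq R^*]$.

\medskip\noindent\emph{One draw.}
By symmetry of the columns, $\beta$ is the probability of \eqref{eq:rule} for $j = 1$.
This is a union of $M - 1$ events of probability $q$, so
\begin{align}\label{eq:draw}
q \leq \beta \leq (M-1)q.
\end{align}

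\noindent\emph{Sufficiency.}
If $A \leq R$ and $A^* \leq R^*$, then the smaller of $A$ and $A^*$ is at most both $R$ and $R^*$.
Therefore
\begin{align}\label{eq:swap}
q^2 = \mathbb{P}[A \leq R,\ A^* \leq R^*] \leq \mathbb{P}[A \leq R^*] + \mathbb{P}[A^* \leq R] = 2\delta.
\end{align}

\noindent\emph{Necessity.}
The maximum $R^*$ is attained at some $l \neq 1$ or at some $l \neq 2$.
Therefore
\begin{align}\label{eq:cover}
\delta
\leq \mathbb{P}\Big[A \leq \max_{l \neq 1} B_l^*\Big] + \mathbb{P}\Big[A \leq \max_{l \neq 2} B_l^*\Big]
= 2\,\mathbb{P}\Big[A \leq \max_{l \neq 1} B_l\Big]
\leq 2q.
\end{align}
The equality holds because the columns are i.i.d.: the three maxima have the same law, and each is independent of $A$, the last being a function of $(\overline{G}, X_2, \dots, X_p)$.

Together, these give $\delta/2 \leq q \leq \beta \leq (M-1)q \leq (M-1)\sqrt{2\delta}$.
\end{proof}

\begin{rmk}\label{rmk:sharp}
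\normalfont
None of the conditions on $p$ and $M$ can be dropped.

\emph{The case $p = 1$.}
Take the permutation group, $\iota = (1, 0, \dots, 0)'$, $\mu_1 = n^{-1/2}$ and $E = (\xi, \dots, \xi)'$, with $\xi$ uniform on $\{-1, 1\}$.
Then $A = 1 + \xi$ and $R = \iota'\overline{G}\iota + \xi$, so $q = 1/n$.
As \eqref{eq:draw} still holds, $\beta \to 0$ when $n \to \infty$.
Yet $\delta \geq \mathbb{P}[\xi = -1,\ \xi^* = 1] = 1/4$.
Repeating this one column $p$ times shows that necessity also fails under arbitrary dependence, even if $p \to \infty$.

\emph{Growing $M$.}
Take the sign-flipping group, $\iota = n^{-1/2}(1, \dots, 1)'$, $\mu_1 = 1$, $E = 0$ and $p = n$.
Then $\delta = 2^{-n} \to 0$, but $M = 2^n + 1$ gives $\beta = 1 - (1 - 2^{-n})^{2^n} \to 1 - e^{-1}$.

\emph{The case $M = 1$.}
The statement in \citet{koning2024} formally admits $M = 1$.
Then $\alpha = 1$ and $\beta = 0$ in every model, while $\delta = 1$ for $\mathcal{G} = \{I\}$ and $E = 0$.
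The proof given there counts the draws differently, and requires the statistic to exceed $M$ randomly transformed maxima.
That rule is \eqref{eq:rule} with $M + 1$ in place of $M$, so Theorem \ref{thm:main} covers it for every $M \geq 1$.
\end{rmk}

\section{Proof of Corollary \ref{cor:oracle}}
\begin{proof}
Repeat the proof of Theorem \ref{thm:main} with $\overline{G}$ uniform on $\mathcal{S} \setminus \{I\}$.
The leak is then zero, so $\delta = \delta_0$.
The $M - 1$ events in \eqref{eq:rule} now have \emph{average} probability $q$, which still gives \eqref{eq:draw}.
The remaining steps only need $\overline{G}$ to take values in $\mathcal{G}$ and to be independent of the errors.
\end{proof}

\section{Proof of Corollary \ref{cor:general}}
For the lower bound we borrow Koning's observation that a typical column is rarely the maximizer, which was not needed for Theorem \ref{thm:main}.

\begin{proof}
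Keep the notation of Section \ref{appn:main}, but with $A = \iota'X_J$.
Invariance gives $\overline{\delta} = \mathbb{P}[A \leq R^*]$ as before, and $\beta$ is the probability of \eqref{eq:rule} for $j = J$.
Thus \eqref{eq:draw} and \eqref{eq:swap} hold with $\overline{\delta}$ in place of $\delta$, which proves the upper bound.

Now let the columns be independent.
Let $D_j$ be the event that $B_j^* > \max_{l \neq j} B_l^*$, where an empty maximum is $-\infty$.
Outside $D_j$ we have $R^* = \max_{l \neq j} B_l^*$.
Since $X_j$ is independent of $(B_l)_{l \neq j}$,
\begin{align*}
\mathbb{P}[\iota'X_j \leq R^*]
\leq \mathbb{P}\Big[\iota'X_j \leq \max_{l \neq j} B_l\Big] + \mathbb{P}[D_j]
\leq \mathbb{P}[\iota'X_j \leq R] + \mathbb{P}[D_j].
\end{align*}
The events $D_j$ are disjoint, so averaging over the $k$ false hypotheses yields $\overline{\delta} \leq q + 1/k \leq \beta + 1/k$.
\end{proof}

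\end{document}
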